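# A sharp smoothness threshold for logistic regression with repeated Markov sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qian, Xiao and Hu proposed to improve logistic regression by refitting it on Markov chains driven by the loss of the previous fit. We determine how far repetition can take the Metropolis form of this algorithm, with fresh proposals and without class quotas or auxiliary acceptance rules. Suppose that the classes are balanced, the Bayes classifier is affine, and the class densities are positive on a convex body and have modulus of continuity $O(\omega)$, with $\omega$ concave. If $\int_0^1dh/\omega(h)=\infty$, the misclassification error converges to the Bayes error. For every other $\omega$, including each Hölder modulus of exponent below one, and every $\gamma>0$, there is such a distribution with Bayes error below $\gamma$ on which every round has error above $1/2-\gamma$. Both statements hold for the infinite-sample iteration in every dimension. They also hold with high probability for the sampled algorithm when the sample sizes grow fast enough, the second one in dimension one.

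**Keywords:** logistic regression; Markov sampling; uniformly ergodic Markov chain; Bayes consistency; Osgood condition

## 1. Introduction

Logistic regression minimizes a surrogate for the misclassification error. When the log-odds are not affine, the fitted hyperplane can be far from optimal, even if the Bayes classifier is itself a hyperplane. Qian et al. [1], following the method of Xu et al. [2] for support vector machines, proposed the uniformly ergodic Markov chain (ueMC) algorithm. It samples by a chain that favours points of small loss under the current model, refits the model, and repeats. Their experiments show lower test errors than random sampling. However, the bounds in [1, Section 3] concern a single fit and measure its error under the stationary law of the chain. Since the sampler changes that law, they leave open how much further rounds can reduce the error under the data distribution.

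Several lines of work bear on this question. Long and Servedio [3] and Diakonikolas et al. [4] showed that one minimization of a convex surrogate can fail under label noise. Diakonikolas et al. [5] proved that, for bounded noise and regular marginals, approximate stationary points of a sigmoid loss at a suitable fixed temperature are close to the Bayes halfspace. Fithian and Hastie [6] studied sampling from a pilot logistic model with the complementary weights, which favour misclassified points. With infinite samples, the update considered here is an instance of reward-weighted regression, the EM scheme of Dayan and Hinton [7], whose monotonicity argument we use. Štrupl et al. [8] proved global convergence of this scheme without function approximation, and Wang et al. [9] obtained rates for inexact refits of softmax policies on finitely many arms. In those settings the model can represent every reweighted law, which an affine model cannot do. Premature convergence of related schemes is known for the cross-entropy method [10].

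In this paper we find the worst-case limit of the Metropolis form of the ueMC algorithm. Let $\mathcal P_d(\omega)$ consist of the balanced distributions with an affine Bayes classifier whose class densities are positive on a convex body in $\mathbb R^d$ and have modulus $O(\omega)$. Let $f_k$ be the infinite-sample iterates, $\mathcal R$ the misclassification error and $\mathcal R^*$ the Bayes error. For every $d\ge1$ and every concave modulus $\omega$, we prove

$$
\sup_{P\in\mathcal P_d(\omega)}\ \lim_{k\to\infty}\big(\mathcal R(f_k)-\mathcal R^*\big)=
\begin{cases}0,&\int_0^1 dh/\omega(h)=\infty,\\[2pt] 1/2,&\int_0^1 dh/\omega(h)<\infty.\end{cases}
\tag{1.1}
$$

The first case is Osgood's condition for uniqueness in ordinary differential equations [11]. Thus Markov sampling removes the whole misspecification bias for Lipschitz and log-Lipschitz densities. Hölder continuity of any exponent below one guarantees nothing beyond random guessing. In dimension one the counterexample is stable: with sufficiently large samples, the random algorithm stays trapped forever with high probability. Its mechanism is modelled on phase stability in a synchrotron [12]. We know of no earlier determination of when this iteration is Bayes consistent.

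Section 2 defines the model and the algorithm. Section 3 proves convergence under Osgood's condition. Section 4 constructs the counterexample and shows that bounding each update restores consistency of the infinite-sample iteration. Section 5 concludes.

## 2. Preliminaries

### 2.1. Logistic regression model

Let $\mathcal X\subset\mathbb R^d$ be a convex body, and let $(X,Y)$ have law $P$ on $\mathcal X\times\{-1,1\}$. For an affine function $f$, let $\|f\|$ be the Euclidean norm of its coefficients. Put

$$
\sigma(u)=\frac1{1+e^{-u}},\qquad \ell(u)=-\ln\sigma(u),\qquad \mathcal R(f)=P\{Yf(X)\le0\}.
$$

The positive constants $c,C$ may change from line to line.

**Definition 1.** *A modulus is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(h)>0$ for $h>0$. It is Osgood if $\int_0^1dh/\omega(h)=\infty$.*

By concavity, $\omega(h)/h$ is nonincreasing. Hence $\omega(uh)\le(1+u)\omega(h)$, and $h\le C\omega(h)$ for bounded $h$.

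**Definition 2.** *A law $P$ on some convex body $\mathcal X\subset\mathbb R^d$ belongs to $\mathcal P_d(\omega)$ if $P(dx,\{y\})=p_y(x)\,dx$, where:*

1. *$p_\pm>0$ on $\mathcal X$, and $|p_\pm(x)-p_\pm(x')|\le L\,\omega(|x-x'|)$ on $\mathcal X$ for some $L$;*
2. *$P\{Y=1\}=1/2$;*
3. *there is a nonconstant affine $f_*$ with $(p_+-p_-)f_*>0$ wherever $f_*\ne0$ in $\mathcal X$.*

Thus $\mathcal R^*=\mathcal R(f_*)$. The log-odds need not be affine.

### 2.2. Markov sampling algorithm

The *chain driven by $f$* starts with a draw from $P$. At $(x,y)$ it draws an independent proposal $(x',y')\sim P$ and accepts it with probability

$$
\min\Big\{1,\ \frac{e^{-\ell(y'f(x'))}}{e^{-\ell(yf(x))}}\Big\}.
\tag{2.1}
$$

On rejection it repeats $(x,y)$. Starting from $\hat f_{-1}=0$, round $k\ge0$ generates $N_k$ states of the chain driven by $\hat f_{k-1}$ and sets

$$
\hat f_k=\arg\min_{g\text{ affine}}\ \sum_{i=1}^{N_k}\ell(y_ig(x_i))+\|g\|^2 .
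$$

Round $0$ is ordinary logistic regression on independent samples. The ratio in (2.1) is the quantity $p_1$ of [1]. The pseudocode in [1] also uses a finite pool, records only accepted points, and adds class quotas and two auxiliary acceptance probabilities. We make no claim about those variants.

Define

$$
J(f)=\mathbb E\,\sigma(Yf(X)),\qquad Q_f(g)=\mathbb E\big[\sigma(Yf(X))\,\ell(Yg(X))\big],\qquad Tf=\arg\min_gQ_f(g).
$$

For $P\in\mathcal P_d(\omega)$, the function $Q_f$ is coercive and has a positive definite Hessian, so $T$ is well defined.

**Definition 3.** *Given numbers $\tau_k\ge0$, a $\tau$-orbit is a sequence with $f_{-1}=0$ and $\|f_k-Tf_{k-1}\|\le\tau_k$ for $k\ge0$. The exact orbit has all $\tau_k=0$. A property of $(\hat f_k)$ holds for large samples if, for each $\alpha>0$, there are integers $n_k$ such that it has probability at least $1-\alpha$ whenever $N_k\ge n_k$ for all $k$.*

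The integers $n_k$ may depend on $P$.

**Lemma 1.** *Let $\Psi$ be convex and differentiable on a Euclidean space. Let $\Phi$ have Hessian at least $cI$ on the closed ball $\mathcal B$ of radius $\rho$ about $v_0$. If*

$$
|\nabla\Phi(v_0)|+\sup_{\mathcal B}|\nabla\Psi-\nabla\Phi|\le u<c\rho,
$$

*then $\Psi$ has a minimizer, and all its minimizers lie within $u/c$ of $v_0$.*

*Proof.* For $u/c<|v-v_0|\le\rho$ we have $\langle\nabla\Psi(v),v-v_0\rangle\ge c|v-v_0|^2-u|v-v_0|>0$. By convexity, $\Psi$ increases along each ray from $v_0$ beyond distance $u/c$. □

In particular, $T$ is continuous.

**Lemma 2.** *Let $P\in\mathcal P_d(\omega)$ and let all $\tau_k>0$. Then $(\hat f_k)$ is a $\tau$-orbit for large samples.*

*Proof.* The chain driven by $f$ is reversible for $\pi_f=\sigma(yf(x))P/J(f)$. Since (2.1) is at least $\sigma(y'f(x'))$, its kernel dominates $J(f)\pi_f$. This is the standard minorization for an independence sampler [13]. It gives total variation distance at most $(1-J(f))^n$ from $\pi_f$ after $n$ steps.

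An average of $N$ values of a bounded function $\varphi$ along the chain therefore has mean square error at most $C\|\varphi\|_\infty^2/(NJ(f))$. Apply this to the gradient of the loss, which is uniformly Lipschitz in $g$, on a finite net. The gradient of the empirical objective, divided by $N$, converges in probability to $\nabla Q_f/J(f)$, uniformly on bounded sets of $g$. The rate is uniform over bounded sets of $f$. By Lemma 1, the fit converges in probability to $Tf$, with the same uniformity.

The possible values of $f_{k-1}$ in a $\tau$-orbit form a bounded set. Choose $n_k$ so that, on this set, the conditional probability of failure in round $k$ is at most $\alpha2^{-k-1}$. □

## 3. Convergence of the misclassification error

In this section $P\in\mathcal P_d(\omega)$ is fixed, and constants may depend on it.

### 3.1. Main tools

Scale $f_*$ so that $\|f_*\|\le1$ and $|f_*|\le1$ on $\mathcal X$. Put

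$$
G(f)=\int_{\mathcal X}\sigma'(f)\,|p_+-p_-|\,|f_*|\,dx,\qquad H(f)=\mathbb E\,\sigma'(f(X)),\qquad \Gamma(f)=\frac{G(f)^2}{6H(f)} .
$$

The function $\Gamma$ is continuous and positive.

**Lemma 3.** *For all affine $f,g$, we have $J(g)-J(f)\ge Q_f(f)-Q_f(g)$. For each $f$ there is $g$ with $\|g-f\|\le1$ and $Q_f(f)-Q_f(g)\ge\Gamma(f)$. In particular, $J(Tf)\ge J(f)+\Gamma(f)$.*

*Proof.* The first assertion follows from $\sigma(Yg)=\sigma(Yf)e^{\ell(Yf)-\ell(Yg)}$ and $e^u\ge1+u$.

The function $\theta\mapsto Q_f(f+\theta f_*)$ has derivative $-G(f)$ at zero. Since $|(\ln\sigma')'|\le1$, its second derivative is at most $3H(f)$ on $[0,1]$. Take $\theta=G(f)/(3H(f))\le1/3$. □

Let $\mathcal F_\varrho$ be the set of nonconstant affine functions that vanish at the centre $z_0$ of some ball of radius $\varrho$ contained in $\mathcal X$. The next lemma bounds the growth of the slope in one round.

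**Lemma 4.** *For each $\varrho>0$ there is $C$ such that, if $f\in\mathcal F_\varrho$ and $a=|\nabla f|\ge C$, then*

$$
|\nabla Tf|\le a\big(1+C\omega(1/a)\big).
$$

*Proof.* Put $\mathbf n=\nabla f/a$ and $\Pi=\{f=0\}$, and extend $p_\pm$ by zero outside $\mathcal X$. When $d=1$, integration over $\Pi$ means evaluation at a point. We first show that

$$
\int_\Pi|p_y(z+h\mathbf n)-p_y(z)|\,dz\le C\omega(|h|)\qquad(h\in\mathbb R).
\tag{3.1}
$$

This is immediate for $|h|>\varrho/2$. Otherwise let $\theta=|h|/\varrho$ and $\Sigma_h=\{z\in\Pi:z+h\mathbf n\in\mathcal X\}$. By convexity, $\Sigma_0\cap\Sigma_h$ contains both $(1-\theta)\Sigma_0+\theta z_0$ and $(1-\theta)\Sigma_h+\theta z_0$. Thus $\Sigma_0\triangle\Sigma_h$ has measure at most $C|h|$. On $\Sigma_0\cap\Sigma_h$ we use the modulus of $p_y$, and (3.1) follows.

Write $x=z+s\mathbf n/a$ with $z\in\Pi$. Then $f=s$, and every affine function has the form $g=(1+\kappa)s+\beta(z)$. We parametrize the affine function $\beta$ by its coefficients in orthonormal coordinates of $\Pi$ centred at $z_0$. We have

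$$
aQ_f(g)=\sum_{y=\pm1}\int_{\mathbb R}\int_\Pi p_y(z+s\mathbf n/a)\,\sigma(ys)\,\ell(yg)\,dz\,ds .
$$

Let $\bar Q(\kappa,\beta)$ be the same expression with $p_y(z)$ in place of $p_y(z+s\mathbf n/a)$.

For $|\kappa|\le1/2$ and bounded $\beta$, we have $\sigma(ys)\sigma(-yg)\le Ce^{-|s|/2}$ wherever either density is nonzero. By (3.1), the gradients of $aQ_f$ and $\bar Q$ in $(\kappa,\beta)$ differ there by at most

$$
C\int_{\mathbb R}(1+|s|)e^{-|s|/2}\omega(|s|/a)\,ds\le C\omega(1/a).
\tag{3.2}
$$

The densities are bounded below on the disc of radius $\varrho$ about $z_0$ in $\Pi$. Hence the Hessian of $\bar Q$ is uniformly bounded below on the same parameter sets. Also $\bar Q(0,\beta)\ge c\|\beta\|$ and $\bar Q(0,0)\le C$, so the minimizer $\bar\beta$ of $\bar Q(0,\cdot)$ is uniformly bounded.

The derivative of $\bar Q$ at $(0,\beta)$ in an affine direction $\varphi(z,s)$ is

$$
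\int_\Pi\big(p_-(z)-p_+(z)e^{-\beta(z)}\big)\int_{\mathbb R}\varphi(z,s)\,\sigma(-s)\sigma(s+\beta(z))\,ds\,dz .
$$

The weight $\sigma(-s)\sigma(s+\beta)$ is invariant under $s\mapsto-\beta-s$. The derivative therefore vanishes for $\varphi=s+\beta(z)/2$. At $\beta=\bar\beta$ it also vanishes for every affine $\varphi$ depending only on $z$. Thus $\nabla\bar Q(0,\bar\beta)=0$.

By Lemma 1 and (3.2), $Tf$ has $|\kappa|\le C\omega(1/a)$ and $\|\beta\|\le C$. Its slope is at most $a(1+C\omega(1/a))+C$. Finally, $1\le Ca\,\omega(1/a)$ for $a\ge1$. □

### 3.2. Main result

**Theorem 1.** *Let $P\in\mathcal P_d(\omega)$. There are $\tau_k>0$ such that, along every $\tau$-orbit, $\mathcal R(f_k)$ converges to a limit smaller than $1/2$. If $\omega$ is Osgood, this limit is $\mathcal R^*$. In that case $\mathcal R(\hat f_k)\to\mathcal R^*$ holds for large samples.*

*Proof.* Let $L_J$ be a Lipschitz constant of $J$. Choose $0<\tau_k\le1$ with $L_J\sum_k\tau_k\le\Gamma(0)/2$. By Lemma 3,

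$$
J(f_k)\ge J(f_{k-1})+\Gamma(f_{k-1})-L_J\tau_k .
$$

Since $J(0)=1/2$ and $J\le1$, the sequence $J(f_k)$ converges to a limit above $1/2$, and

$$
\sum_k\Gamma(f_k)<\infty .
\tag{3.3}
$$

As $\Gamma$ is continuous and positive, $\|f_k\|\to\infty$. Because $X$ has a density, compactness of the unit sphere and dominated convergence give

$$
|J(f_k)-1+\mathcal R(f_k)|\le\mathbb E\,\sigma(-|f_k(X)|)\to0 .
$$

Thus $\mathcal R(f_k)\to\mathcal R_\infty<1/2$.

Suppose that $\mathcal R_\infty>\mathcal R^*$. For some $c_0>0$ and all large $k$,

$$
\mathcal R^*+c_0\le\mathcal R(f_k)\le1/2-c_0 .
\tag{3.4}
$$

Both constant classifiers have error $1/2$. Hence both sides of $\{f_k=0\}$ meet $\mathcal X$ in sets of volume bounded below. For a fixed small $\varrho$, both sides therefore meet the convex set of centres of $\varrho$-balls in $\mathcal X$. So $f_k\in\mathcal F_\varrho$, and $a_k=|\nabla f_k|\to\infty$.

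Consider the pairs $(z_0,\mathbf n)$, with $z_0$ such a centre and $|\mathbf n|=1$, for which $\langle\mathbf n,x-z_0\rangle$ has error in the range (3.4). They form a compact set. None defines the hyperplane $\{f_*=0\}$, since $\pm f_*$ have errors $\mathcal R^*$ and $1-\mathcal R^*$. The integral of $|p_+-p_-||f_*|$ over the disc of radius $\varrho/2$ about $z_0$ in the hyperplane is therefore bounded below. By uniform continuity, the same holds on nearby parallel discs.

Integrating over $\{|f_k|\le1\}$ gives $G(f_k)\ge c/a_k$. Bounded densities and bounded support give $H(f_k)\le C/a_k$. With $h_k=1/a_k$, (3.3) now implies

$$
\sum_{k\text{ large}}h_k<\infty .
\tag{3.5}
$$

By Lemma 4 and $\tau_{k+1}\le1$, we have $a_{k+1}\le a_k(1+C\omega(h_k))$. Thus $h_k-h_{k+1}\le Ch_k\omega(h_k)$, and $h_{k+1}\ge h_k/2$ for large $k$. Consequently

$$
\int_{h_{k+1}}^{h_k}\frac{dh}{\omega(h)}\le2Ch_k ,
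$$

where the integral is signed. Summing and using (3.5) and $h_k\to0$ shows that $\omega$ is not Osgood. The last assertion follows from Lemma 2. □

## 4. The counterexample

### 4.1. An auxiliary model

We work on the line. The definition of $T$ extends to unnormalized class measures. Fix $0<\lambda\le1/2$. For $\nu>0$ and a measurable $\xi$ with $|\xi|\le1/2$, let

$$
\mu_-=\delta_0+\nu\,\mathbf 1_{[0,1]}\,dx,\qquad \mu_+=e^{-\lambda}\delta_0+\nu\,e^{1+\xi(x)}\mathbf 1_{[0,1]}\,dx .
\tag{4.1}
$$

We call the continuous part the *background*. At the end, the atom will be split into two well-separated classes. In this section $c$, $C$ and $O(\cdot)$ depend at most on $\lambda$.

For $f=ax-b$ and $g=a'x-b'$, the atom contributes to $Q_f(g)$ a strictly convex function $\Theta_b(b')$ with

$$
\Theta_b'(b')=\sigma(b)\sigma(b')\big(e^{-b-\lambda}-e^{-b'}\big).
\tag{4.2}
$$

Its minimum is at $b'=b+\lambda$.

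For the background we use a local coordinate $s=(x-t)/h$. Suppose that the image $I$ of $[0,1]$ contains $[-1,1]$, and write

$$
f=(1+r)s+\phi,\qquad g=f+1+V,\qquad V=v_0+v_1s,
$$

where $|r|,|\phi|\le1/4$. Let $|V|$ denote the norm of $(v_0,v_1)$. The background contributes $\nu h\,\Phi(V)$, where $\Phi$ is convex and

$$
\nabla\Phi(V)=\int_I\binom1s\,\sigma(-f)\sigma(g)\big(1-e^{\xi-V(s)}\big)\,ds .
\tag{4.3}
$$

For $|V|\le1/4$, the Hessian of $\Phi$ has eigenvalues in $[c,C]$, and

$$
\sigma(-f)\sigma(g)+\sigma(f)\sigma(-g)\le Ce^{-|s|/2}.
\tag{4.4}
$$

### 4.2. Main tools

The first lemma carries the orbit to a state in which the atom has little influence, uniformly over all small $\xi$.

**Lemma 5.** *Let $\zeta>0$ be sufficiently small in terms of $\lambda$, and let $\Lambda\ge1/\zeta$. For every sufficiently small $\nu$ there are $K$ and $a_{\max}$ with the following property. For all $\xi$ with $|\xi|\le\zeta$, the exact orbit $f_k=a_kx-b_k$ of (4.1) satisfies $f_k(0)<0<f_k(1)$ for $0\le k\le K$, and*

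$$
b_K\ge\Lambda,\qquad f_K(1)\ge\Lambda,\qquad a_K\le a_{\max},\qquad a_Kb_Ke^{-b_K}\le C\zeta\nu .
\tag{4.5}
$$

*Proof.* Fix $k_0\ge\Lambda/\lambda$. The derivative of the background term with respect to $b'$ is always $O(\nu)$. By (4.2) and induction, $b_k\to(k+1)\lambda$ as $\nu\to0$, uniformly in $\xi$ and $k\le k_0$. So for small $\nu$ the $b_k$ increase up to $k_0$, and $\Lambda\le b_{k_0}\le(k_0+2)\lambda$.

The first-order condition for the slope is

$$
\int_0^1x\,\sigma(-f_{k-1})\sigma(f_k)\big(1-e^{1+\xi-(f_k-f_{k-1})}\big)\,dx=0 .
$$

Hence $f_k-f_{k-1}\ge1/2$ somewhere in $[0,1]$. This difference is affine and negative at $0$, so it is at least $1/2$ at $1$. Thus $f_k(1)\ge(k+1)/2$ for $k\le k_0$.

Now suppose that $f=ax-b$ satisfies

$$
b\ge b_{k_0},\qquad 0<b/a\le b_{k_0}/a_{k_0}.
\tag{4.6}
$$

Then $f(1)\ge f_{k_0}(1)\ge\Lambda$. Use the coordinate $s=f(x)$, in which

$$
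a'=a(1+v_1),\qquad b'=b-1-v_0+bv_1 .
$$

By (4.3), $|\nabla\Phi(0)|\le C\zeta$. The choice $V_1=(1+\lambda)s/b$ has norm at most $2\zeta$ and minimizes the atom term. The $V$ corresponding to $Tf$ therefore satisfies $\Phi(V)\le\Phi(V_1)$. Convexity and the Hessian bounds give $|V|\le C\zeta$ and $|\nabla\Phi(V)|\le C\zeta$. In particular, $a'/a$ and $b'/b$ are $1+O(\zeta)$.

The first-order condition for $v_1$ is $(\nu/a)\,\partial_{v_1}\Phi+b\,\Theta_b'(b')=0$. With (4.2), it gives

$$
e^{-b'}\le e^{-b-\lambda}+\frac{C\zeta\nu}{ab}.
\tag{4.7}
$$

Since $ab\ge1$ and $b_{k_0}$ is bounded independently of $\nu$, we obtain $b'\ge b_{k_0}$ for small $\nu$. Also $Tf$ is increasing and is positive at the zero of $f$. So (4.6) persists for all later iterates.

Multiplying (4.7) by $a'b'$ shows that $Z_k=a_kb_ke^{-b_k}$ satisfies

$$
Z_{k+1}\le e^{-\lambda/2}Z_k+C\zeta\nu\qquad(k\ge k_0).
$$

For fixed $\nu$, each $f_k$ is bounded uniformly in $\xi$, by induction from $Q_f(Tf)\le Q_f(0)$ and coercivity. One sufficiently large $K$ therefore gives (4.5) for every $\xi$. □

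We next choose an oscillation that increases the slope and also keeps the iterates in phase with it. Put $W(u)=\sigma(-u)\sigma(u+1)$. For a $1$-periodic function $\Xi$, let $A=A(\phi,r)$ and $B=B(\phi,r)$ minimize

$$
\int_{\mathbb R}\big(\Xi(s)-A-Bs\big)^2\,W\big((1+r)s+\phi\big)\,ds .
$$

**Lemma 6.** *There is a real trigonometric polynomial $\Xi$ of period $1$, with mean $1/2$ and $\Xi(0)=0$, such that near $(\phi,r)=(0,0)$*

$$
B=1+\phi-\tfrac{11}2r+O(|\phi|^3+|\phi r|+r^2),\qquad A-B=\tfrac12\phi+O(\phi^2+|r|).
\tag{4.8}
$$

*Proof.* We have $(1-e^{-1})W(u)=\sigma(u+1)-\sigma(u)$. This is the density of $U-1/2$, where $U$ is the sum of a standard logistic variable and an independent uniform variable on $[-1/2,1/2]$. Put $S=(U-1/2-\phi)/(1+r)$ and $v=\mathbb EU^2$. Then

$$
B=\frac{1+r}{v}\,\mathbb E[U\,\Xi(S)],\qquad A=\mathbb E\,\Xi(S)+B\,\frac{\phi+1/2}{1+r}.
$$

These are smooth in $(\phi,r)$. At $r=0$, the uniform summand makes $\mathbb E\,\Xi(S)$ equal to the mean $\bar\Xi$. It therefore suffices to arrange that, at $(0,0)$,

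$$
\big(\bar\Xi,\ \Xi(0),\ B,\ \partial_\phi B,\ \partial_\phi^2B,\ \partial_rB\big)=\big(\tfrac12,\ 0,\ 1,\ 1,\ 0,\ -\tfrac{11}2\big).
$$

We show that these six real linear functionals of $\Xi$ are independent.

The characteristic function of $U$ is $\chi(\vartheta)=2\pi\sin(\vartheta/2)/\sinh(\pi\vartheta)$. For $\Xi(s)=e^{\mathrm i\vartheta s}$,

$$
B=-\frac{\mathrm i(1+r)}{v}\,\chi'\Big(\frac{\vartheta}{1+r}\Big)\exp\Big(-\mathrm i\vartheta\,\frac{\phi+1/2}{1+r}\Big).
$$

For $\vartheta\in2\pi\mathbb Z\setminus\{0\}$, the six functionals thus take the values

$$
0,\quad1,\quad B_\vartheta,\quad-\mathrm i\vartheta B_\vartheta,\quad-\vartheta^2B_\vartheta,\quad\big(1+\mathrm i\vartheta/2+2\pi\vartheta\coth\pi\vartheta\big)B_\vartheta,
$$

where $B_\vartheta=-\mathrm i\pi/(v\sinh\pi\vartheta)\neq0$.

Consider a real linear relation among the functionals. Letting $\vartheta\to\infty$ removes the second coefficient. Divide by $B_\vartheta$ and take real parts. The different growth rates of $1$, $\vartheta\coth\pi\vartheta$ and $\vartheta^2$ remove the third, fifth and sixth coefficients. Imaginary parts remove the fourth, and $\Xi\equiv1$ removes the first. □

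Fix this $\Xi$, and from now on let $\omega$ be a modulus that is not Osgood. Take $\epsilon>0$ sufficiently small in terms of $\lambda$. Apply Lemma 5 with $\zeta=\epsilon\|\Xi\|_\infty$ and $\Lambda=\epsilon^{-2}$, obtaining $\nu$, $K$ and $a_{\max}$. Choose $M$ so large that

$$
M\omega(1/a_{\max})\ge\epsilon,\qquad \frac1M\int_0^1\frac{dh}{\omega(h)}\le\frac1{a_{\max}\epsilon},
$$

and put $\tilde\omega=\min\{\epsilon,M\omega\}$. The set

$$
\mathcal D=\{F=ax-b:\ b\ge\Lambda,\ F(1)\ge\Lambda,\ a\le a_{\max}\}
$$

is compact and convex. For $F\in\mathcal D$, set $h_0=1/a$ and $t_0=b/a$, and for $j\ge0$ define

$$
\epsilon_j=\tilde\omega(h_j),\qquad h_{j+1}=(1-\epsilon_j)h_j,\qquad t_{j+1}=t_j-h_j .
$$

Then $\epsilon_0=\epsilon$ and $h_j\downarrow0$. Since $h_j=(h_j-h_{j+1})/\tilde\omega(h_j)$,

$$
\sum_{l\ge j}h_l\le\int_0^{h_j}\frac{dh}{\tilde\omega(h)}\le\frac{2h_0}{\epsilon}.
\tag{4.9}
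$$

So $t_j\downarrow t_\infty\ge t_0/2$. This is where the failure of Osgood's condition is used. Concavity gives $\epsilon_j/h_j\ge\epsilon/h_0$, and hence

$$
(1-\epsilon_j)\epsilon_j\le\epsilon_{j+1}\le\epsilon_j,\qquad \frac{\epsilon_j}{h_j}\min\{t_j,1-t_j\}\ge\frac1{2\epsilon}.
\tag{4.10}
$$

For $j<0$ put $h_j=h_0$, $\epsilon_j=\epsilon$ and $t_j=t_0-jh_0$. Define

$$
\xi_F(x)=\epsilon_j\,\Xi\Big(\frac{x-t_j}{h_j}\Big)\quad\text{on the cell }[t_{j+1},t_j],\ j\in\mathbb Z,
$$

and $\xi_F=0$ on $(-\infty,t_\infty]$. Clearly $|\xi_F|\le\zeta$.

**Lemma 7.** *The function $\xi_F$ has modulus of continuity at most $CM\omega$. For $j\ge0$ and $s\in\mathbb R$,*

$$
|\xi_F(t_j+h_js)-\epsilon_j\Xi(s)|\le C\epsilon_j^2(1+s^2).
\tag{4.11}
$$

*Proof.* On a cell of length $h_l$, the Lipschitz constant is at most $C\tilde\omega(h_l)/h_l$. By concavity, $|\xi_F(x)-\xi_F(x')|\le C\tilde\omega(|x-x'|)$ within each cell. Since $\xi_F$ vanishes at all endpoints and to the left of $t_\infty$, this bound extends to all $x,x'$ with twice the constant.

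Estimate (4.11) is trivial for $|s|\ge1/(16\epsilon_j)$. By (4.10), $0\le1/\epsilon_{l+1}-1/\epsilon_l\le2$ for all $l$. So, for $|l-j|\le1/(4\epsilon_j)$,

$$
|\epsilon_l-\epsilon_j|\le4\epsilon_j^2|l-j|,\qquad |\ln(h_l/h_j)|\le3\epsilon_j|l-j| .
$$

If $|s|<1/(16\epsilon_j)$, the point $x=t_j+h_js$ therefore lies in one of these cells, with $|l-j|\le C(1+|s|)$. Moreover,

$$
(x-t_l)/h_l=s+(l-j)+O\big(\epsilon_j(1+s^2)\big).
$$

Now use the periodicity and the Lipschitz continuity of $\Xi$. □

For $j\ge0$, write an affine function as $f=(1+r)s+\phi$ in the coordinate $s=(x-t_j)/h_j$. Measure its distance from the function $s$ by

$$
\Delta_j(f)=\epsilon_j^{-1/3}\,|\phi+\mathrm i\psi|,\qquad\text{where}\quad \psi=\epsilon_j^{-1/2}\big(r-\tfrac72\epsilon_j\phi\big).
$$

If $\Delta_j(f)\le2$, then $|\phi|\le2\epsilon_j^{1/3}$ and $|r|\le3\epsilon_j^{5/6}$. In that case $f(0)<0<f(1)$, and the zero of $f$ is within $h_j$ of $t_j$. Let $T_0$ be the update for the background alone, with $\xi=\xi_F$.

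**Lemma 8.** *If $\Delta_j(f)\le2$, then*

$$
\Delta_{j+1}(T_0f)\le(1-\epsilon_j)\Delta_j(f)+C\epsilon_j^{7/6},\qquad (T_0f)(0)\le f(0)-1 .
$$

*Changing $V$ by a vector of norm $u$ changes $\Delta_{j+1}(f+1+V)$ by at most $Cu\,\epsilon_j^{-5/6}$.*

*Proof.* Write $\varepsilon=\epsilon_j$. By (4.10), $I\supset[-1/\varepsilon,1/\varepsilon]$. Evaluate (4.3) at $V=\varepsilon(A+Bs)$. By (4.4) and (4.11), replacing $\xi_F$ by $\varepsilon\Xi$ and $I$ by $\mathbb R$ costs $O(\varepsilon^2)$.

The scalar factor in the integrand equals $\sigma(-f)\sigma(g)-e^{1+\xi}\sigma(f)\sigma(-g)$. Its second derivatives in $(\xi,V(s))$ are $O(e^{-|s|/2})$. Taylor's formula and the definition of $A,B$ give

$$
\nabla\Phi\big(\varepsilon(A+Bs)\big)=\varepsilon\int_{\mathbb R}\binom1s W(f)\,(A+Bs-\Xi)\,ds+O(\varepsilon^2)=O(\varepsilon^2).
$$

By Lemma 1, $T_0f$ has $v_0=\varepsilon A+O(\varepsilon^2)$ and $v_1=\varepsilon B+O(\varepsilon^2)$. In particular $v_1\ge\varepsilon/2$, so (4.10) gives

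$$
(T_0f)(0)-f(0)=1+v_0-v_1t_j/h_j\le-1 .
$$

The next coordinate $s'$ satisfies $s=-1+(1-\varepsilon)s'$. The coefficients of $f+1+V$ in that coordinate are

$$
\phi'=\phi-r+v_0-v_1,\qquad 1+r'=(1-\varepsilon)(1+r+v_1).
$$

These formulas prove the last assertion of the lemma. Substituting (4.8) and the bounds on $\phi,r$, we obtain

$$
\phi'=\phi-r+\tfrac12\varepsilon\phi+O(\varepsilon^{5/3}),\qquad r'=r+\varepsilon\phi-\tfrac{13}2\varepsilon r+O(\varepsilon^2).
$$

Use $r=\sqrt\varepsilon\,\psi+\frac72\varepsilon\phi$ and $\epsilon_{j+1}=\varepsilon+O(\varepsilon^2)$. The two equations become

$$
\phi'+\mathrm i\sqrt{\epsilon_{j+1}/\varepsilon}\;\psi'=\big(1-3\varepsilon+\mathrm i\sqrt\varepsilon\big)(\phi+\mathrm i\psi)+O(\varepsilon^{3/2}).
$$

The multiplier has absolute value $1-\frac52\varepsilon+O(\varepsilon^2)$. Since $\epsilon_{j+1}\ge(1-\varepsilon)\varepsilon$, passing to $\Delta_{j+1}$ costs at most a further factor $(1-\varepsilon)^{-5/6}$. The product is at most $1-\varepsilon$ for small $\varepsilon$. □

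### 4.3. Main results

**Theorem 2.** *Let $\omega$ be a modulus that is not Osgood, and let $0<\gamma<1/4$. There are $P\in\mathcal P_1(\omega)$ with $\mathcal R^*<\gamma$ and numbers $\tau_k>0$ such that every $\tau$-orbit satisfies*

$$
\mathcal R(f_k)>1/2-\gamma\qquad\text{for all }k\ge0 .
\tag{4.12}
$$

*Consequently, (4.12) holds for $(\hat f_k)$ for large samples. For every $d\ge1$, there is $P\in\mathcal P_d(\omega)$ with $\mathcal R^*<\gamma$ whose exact orbit satisfies (4.12).*

*Proof.* Choose $\lambda$ with $e^{-\lambda}>1-\gamma$, and then $\epsilon$ as above. In Lemma 5, take $\nu<\gamma$ so small that $e^{-\lambda}+\nu e^{3/2}<1$.

*Step 1: aligning the oscillation with the orbit.* Map $F\in\mathcal D$ to the iterate $f_K$ of (4.1) with $\xi=\xi_F$. By Lemma 5, this map takes $\mathcal D$ into itself.

Each $h_j$, $t_j$ and $\epsilon_j$ is continuous in $F$, and by (4.9) so is $t_\infty$. Thus $F_n\to F$ implies $\xi_{F_n}\to\xi_F$ almost everywhere. Dominated convergence and Lemma 1 show that the map is continuous. By Brouwer's theorem it has a fixed point $F$, which we use from now on. Then $f_K=F$, so $\Delta_0(f_K)=0$.

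*Step 2: the atom cannot release the orbit.* Put $q=e^{-\lambda/4}$. We prove by induction that the exact orbit of (4.1) satisfies

$$
\Delta_j(f_{K+j})\le2-q^j,\qquad b_{K+j}\ge b_K+j\lambda .
\tag{4.13}
$$

Write $f=f_{K+j}=ax-b$ and $Tf=a'x-b'$. Minimizing the background term over the slope leaves a strictly convex function of $b'$. By Lemma 8, its minimizer is at least $b+1$. The atom term is minimized at $b+\lambda$. Hence $b'\ge b+\lambda$, and (4.2) gives $|\Theta_b'(b')|\le e^{-b}$.

In the coordinate of cell $j$, we have $b'=b-1-v_0+v_1t_j/h_j$. The first-order conditions, (4.5) and $h_j\ge(1-\epsilon)^jh_0$ therefore give, at the $V$ corresponding to $Tf$,

$$
|\nabla\Phi(V)|\le\frac{Ct_j}{\nu h_j^2}\,e^{-b}\le C\,\frac{a_Kb_Ke^{-b_K}}{\nu}\,(1-\epsilon)^{-2j}e^{-j\lambda}\le C\epsilon q^{2j}.
$$

Apply Lemma 1 with $\Psi=\Phi-\langle\nabla\Phi(V),\cdot\rangle$. It shows that $V$ lies within $C\epsilon q^{2j}$ of the minimizer of $\Phi$. As $\epsilon_j\ge\epsilon(1-\epsilon)^j\ge\epsilon q^j$, Lemma 8 yields

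$$
\Delta_{j+1}(Tf)\le(1-\epsilon_j)(2-q^j)+C\epsilon_j^{7/6}+C\epsilon^{1/6}q^j\le2-q^{j+1}.
$$

The last inequality holds once $C\epsilon^{1/6}\le1-q$. This proves (4.13).

*Step 3: late rounds ignore distant mass.* Consider any compactly supported class measures that agree with the background on $(0,1)$ and have total mass at most $3$ elsewhere.

Outside $(0,1)$ we have $|s|\ge c_1/h_j$, where $c_1=\min\{t_\infty,1-t_0\}>0$. If $\Delta_j(f)\le2$ and $|V|\le1/4$, then by (4.4) this outside mass changes the gradient of $Q_f/(\nu h_j)$ by at most

$$
\frac{C}{\nu h_j}\sup_{|s|\ge c_1/h_j}(1+|s|)e^{-|s|/2}.
$$

Since $\epsilon_j\ge\epsilon h_j/h_0$, this is at most $\epsilon_j^2$ for all $j\ge j_0$, where $j_0$ does not depend on the outside mass. Lemmas 1 and 8 give, for all such measures,

$$
\Delta_j(f)\le2\ \Longrightarrow\ \Delta_{j+1}(Tf)\le2-2\epsilon_j+C\epsilon_j^{7/6}\le2-\epsilon_j\qquad(j\ge j_0).
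\tag{4.14}
$$

*Step 4: removing the atom.* For small $\eta>0$, let $\mathcal X=[-\eta,1/\eta]$. Keep the densities $p_-=\nu$ and $p_+=\nu e^{1+\xi_F}$ on $[0,1]$. Extend them continuously by positive Lipschitz functions on the two remaining intervals, so that:

- $p_+-p_-$ has the sign of $x+\eta/2$, and $p_+$ and $p_-$ have equal total mass;
- the integrals of $p_-$, $p_+$ and $\min\{p_+,p_-\}$ over $[-\eta,0]$ tend to $1$, $e^{-\lambda}$ and $0$, respectively, as $\eta\to0$;
- $\int_1^{1/\eta}xp_-\,dx\to0$ and $\int_1^{1/(2\eta)}xp_+\,dx\to0$ as $\eta\to0$.

To achieve this, put a tall bump of the appropriate class in each half of $[-\eta,0]$. Let both densities fall below $\eta^3$ within distance $\eta$ to the right of $1$. Put the mass needed for balance in a bump of $p_+$ on $[1/(2\eta),1/\eta]$. That mass is positive by the choice of $\nu$.

By Lemma 7, the normalized law $P$ belongs to $\mathcal P_1(\omega)$. Before normalization the total mass is $2(1+\nu)+o(1)$, and the mass outside $(0,1)$ is below $3$. As $\eta\to0$,

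$$
\mathcal R^*\to\frac{\nu}{2(1+\nu)}<\gamma,\qquad P\{X\le0,\ Y=1\}\to\frac{e^{-\lambda}}{2(1+\nu)}>\frac12-\gamma .
\tag{4.15}
$$

The unnormalized gradient $\nabla Q_f(g)$ converges to that of (4.1). The convergence is uniform for bounded $f$ and for $g$ in compact sets of functions with positive slope, because the distant bump contributes an amount exponentially small in $1/\eta$.

The iterates $f_0,\dots,f_{K+j_0}$ of (4.1) have positive slopes. By Lemma 1 and induction, the corresponding iterates for $P$ converge to them. Fix $\eta$ so small that $P$ satisfies the strict inequalities in (4.15) and its exact orbit satisfies

$$
f_k(0)<0<f_k(1)\quad(0\le k\le K+j_0),\qquad \Delta_{j_0}(f_{K+j_0})<2 .
$$

By continuity of $T$, these inequalities hold for every $\tau$-orbit if $\tau_0,\dots,\tau_{K+j_0}$ are small enough. For $j\ge j_0$, choose $\tau_{K+j+1}>0$ so that an error of this size changes $\Delta_{j+1}$ by at most $\epsilon_j$. Then (4.14) gives $\Delta_j(f_{K+j})\le2$ for all $j\ge j_0$.

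Every $f_k$ is therefore negative on $[-\eta,0]$, and (4.12) follows from (4.15). Lemma 2 gives the statement for $(\hat f_k)$.

*Step 5: higher dimensions.* Append $d-1$ independent coordinates, uniform on $[-1,1]$. If $f$ depends only on $x_1$, then $Q_f$ is invariant under reflection of each new coordinate. Its unique minimizer also depends only on $x_1$. The exact orbit and its errors are unchanged. □

**Corollary 1.** *Formula (1.1) holds for every $d\ge1$ and every modulus $\omega$.*

*Proof.* By Theorem 1, the limit always exists and is below $1/2$, and it is zero when $\omega$ is Osgood. Otherwise Theorem 2 makes it at least $1/2-2\gamma$, for arbitrarily small $\gamma$. □

### 4.4. Explanation of learning performance

The sampled law at round $k$ has log-odds equal to the true log-odds plus $f_{k-1}$. Once the slope is large, the refit is governed by a band of width $h=1/|\nabla f|$ around the decision boundary. A wrongly placed boundary moves by an amount of order $h$ in each round, while $h$ can shrink by at most order $h\omega(h)$. The boundary can therefore travel a distance of order at least $\int_0dh/\omega(h)$ before the band collapses. The counterexample attains the fastest collapse by matching one period of $\xi_F$ to each step.

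Slow mixing plays no part in the failure. Along the exact orbit $J(f_k)\ge1/2$, so every chain is within $2^{-n}$ of stationarity after $n$ steps. Nor is the limit a local minimum of $\mathcal R$. The thresholds converge to $t_\infty$, where $p_+=e\,p_-$, and moving the threshold to the left strictly reduces the error.

The gain in Theorem 1 can be as large as possible, but no fixed number of rounds secures it. Indeed, take $\xi=0$ in the first part of the proof of Lemma 5, and remove the atom as in Step 4. This gives Lipschitz densities with $\mathcal R^*<\gamma$ for which any prescribed number of initial exact iterates have error above $1/2-\gamma$.

Finally, the threshold disappears if the updates are bounded.

**Corollary 2.** *Let $P\in\mathcal P_d(\omega)$ for any modulus $\omega$. If $f_{-1}=0$ and $f_k$ minimizes $Q_{f_{k-1}}(g)$ subject to $\|g-f_{k-1}\|\le1$, then $\mathcal R(f_k)\to\mathcal R^*$.*

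*Proof.* Lemma 3 gives $J(f_k)\ge J(f_{k-1})+\Gamma(f_{k-1})$. The proof of Theorem 1 up to (3.5) uses nothing else about the update. But now $a_k\le k+1$, so (3.5) is impossible. □

## 5. Conclusions

For balanced classes with positive densities on a convex body and an affine Bayes classifier, Osgood's condition decides what repeated Metropolis sampling can guarantee for logistic regression. Under that condition the error converges to the Bayes error. Without it the worst-case limiting excess error is $1/2$, and in dimension one the failure survives sampling noise for large samples.

We have not estimated the sample sizes $n_k$. For $d\ge2$, the counterexample is proved only for the infinite-sample iteration, and its stability remains open. The effect of the class quotas and auxiliary acceptance rules of [1] also remains open.
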